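\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\SGN}{SGN}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\newcommand\real{\mathbb R}
\newcommand\ball{\mathbb B}
\newcommand\A{\mathcal A}
\newcommand\Cc{\mathcal C}
\newcommand\Nn{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\em #1.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Decay rates and disturbance gains of a multivariable\\ PID control system with Coulomb friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

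\begin{abstract}
We consider a mechanical system with $n$ degrees of freedom and a constant mass matrix, under PID control and subject to Coulomb friction described by an arbitrary compact convex set. For symmetric gains satisfying a matrix form of the Routh condition, we prove a global input-to-state estimate for the set of equilibria, with decay rate $t^{-1/2}$. If the friction set is a polytope, as for a single mass on a line or for joint-wise friction, the rate improves to $t^{-1}$, the gain from force disturbances is linear, and the gain from small velocity errors is a square root. This improved rate and the overall gain are optimal up to constants when the polytope has nonempty interior. For a planar mass with isotropic friction and scalar gains the rate $t^{-1/2}$ is attained on an open set of initial conditions, and we find its exact coefficient. The proofs use a convex and continuously differentiable Lyapunov function.
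\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ry} friction can hold a mass at rest away from its setpoint, and integral action is the usual remedy. The remedy is slow, because a small position error needs a long time to accumulate the breakaway force. In precision positioning one therefore wants to know how fast the error decays, and how large it remains when the friction law is only approximately known.

For one mass on a line with a proportional-integral-derivative (PID) controller, Armstrong and Amin \cite{AA} excluded stick-slip limit cycles under Coulomb friction. Bisoffi, Da Lio, Teel and Zaccarian \cite{BDTZ} then proved that the Routh condition makes the set of equilibria robustly globally $\mathcal{KL}$ asymptotically stable, and deduced input-to-state stability (ISS) with respect to an inflation of the friction graph. They use a discontinuous Lyapunov-like function and an invariance principle, which identify neither the decay rate nor the gain. A second proof, with a smooth weak Lyapunov function for a hybrid model having logic variables and a timer, is in \cite{hybrid}. Stability is not exponential \cite{BDTZ,survey}, and reset controllers have been designed to shorten the transient \cite{reset} and to remove the oscillations caused by the Stribeck effect \cite{stribeck}. Ruderman \cite{Rud1,Rud2} describes the stick-slip cycles, shows numerically that their duration can grow geometrically, and names systems of order higher than three as a further problem. For several degrees of freedom, attractivity of equilibrium sets of systems with dry friction is studied in \cite{WL}, and frequency criteria for the stability of stationary sets of discontinuous systems are developed in \cite{YLG}. We know of no earlier uniform decay rate, nor of a determination of the ISS gain, for the PID loop, even with one degree of freedom.

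In this work we make the theorem of \cite{BDTZ} quantitative and extend it to $n$ coupled degrees of freedom and to every compact convex friction set. The mass matrix is constant, and the gains are symmetric and satisfy a condition that reduces to the one of \cite{BDTZ} for $n=1$. The distance from the equilibria then decays at least like $t^{-1/2}$. For polytopic friction sets it decays at least like $t^{-1}$, and we determine the ISS gain; both are optimal up to constants if the set has nonempty interior. In particular, the residual oscillation due to the Stribeck effect is at most proportional to the excess of static over Coulomb friction. The gap between the two exponents is real: a planar mass with isotropic friction and scalar gains can approach the setpoint exactly like $t^{-1/2}$, along a path of infinite length.

Section~\ref{sec:main} introduces the model and states the results, and Section~\ref{sec:ex} illustrates them by explicit solutions. The proofs follow for convex (Section~\ref{sec:convex}), polytopic (Section~\ref{sec:poly}) and isotropic (Section~\ref{sec:iso}) friction.

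\textit{Notation.} We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and scalar product, $\|\cdot\|$ for the induced matrix norm, and $\ball$ for the closed unit ball. For $P\succ0$, $|x|_P^2:=x^TPx$. The distance of $z$ from a set $\A$ is $|z|_\A$, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. The convex, convex conic and linear hulls are $\co$, $\cone$ and $\spn$, with $\cone\emptyset=\spn\emptyset=\{0\}$. For $x,y\in\real^2$, $x\times y:=x_1y_2-x_2y_1$. Relations involving time derivatives hold for almost all times.

\section{Model and main results}\label{sec:main}

\subsection{Derivation of the model}

Let $s,v\in\real^n$ be the position error and the velocity, and let $e\in\real^n$ be the state of the integrator. The forces that friction can balance at rest form a set $f_c\Cc$, where $f_c>0$ is the friction level and $\Cc\subset\ball$ is nonempty, compact and convex. During motion the friction force maximizes the dissipated power, so that it belongs to $f_c\SGN_\Cc(v)$, where
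\begin{equation}\label{eq:sgn}
\SGN_\Cc(v):=\{f\in\Cc:\ \ip{v}{f-g}\ge0\ \text{ for all }g\in\Cc\}.
\end{equation}
For $\Cc=[-1,1]$ this is the set-valued sign. A box describes independent friction in each joint, and a disk describes isotropic friction on a plane. With mass matrix $M$ and gains $K_i$, $K_p$, $K_v$, the last of which includes viscous friction, the closed loop has state $z:=(e,s,v)$ and reads
\begin{equation}\label{eq:nom}
\dot e=s,\qquad \dot s=v,\qquad M\dot v\in-K_ie-K_ps-K_vv-f_c\SGN_\Cc(v).
\end{equation}
The model of \cite{BDTZ} is the case $n=1$, $M=1$, $\Cc=[-1,1]$. Given radii $\rho_f,\rho_v\ge0$, we also consider the perturbed dynamics
\begin{equation}\label{eq:pert}
\begin{gathered}
\dot e=s+d_1,\qquad \dot s=v+d_2,\qquad M\dot v=-K_ie-K_ps-K_vv-f_cf+d_3,\\
|d_1|\le\rho_f,\qquad |d_2|\le\rho_v,\qquad |d_3|\le\rho_f,\qquad f\in\co\SGN_\Cc(v+\rho_v\ball).
\end{gathered}
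\end{equation}
The radius $\rho_f$ accounts for force disturbances and for measurement noise in the controller. The radius $\rho_v$ accounts for velocity errors in the kinematics and in the friction law. A solution to \eqref{eq:pert} is a locally absolutely continuous $z:[0,\infty)\to\real^{3n}$ satisfying \eqref{eq:pert} for some measurable $d_1,d_2,d_3,f$. For $\rho_f=\rho_v=0$ we recover \eqref{eq:nom}.

Local solutions to \eqref{eq:nom} exist from every point by \cite[\S7, Thm.~1]{Fil}, since $\SGN_\Cc$ is bounded and has a closed graph and nonempty convex values. They extend to $[0,\infty)$ because the right-hand side has linear growth.

\subsection{Main results}

\begin{assumption}\label{ass}
The matrices $M,K_v,K_p,K_i$ are symmetric, $M\succ0$, $K_i\succ0$, and for some $\lambda>0$
\[
K_v\succ\lambda M,\qquad \lambda K_p\succ K_i .
\]
\end{assumption}

For $n=1$ and $M=1$ this says $k_i>0$, $k_p>0$, $k_vk_p>k_i$, which is the assumption of \cite{BDTZ}. In general the matrices need not commute, and for given $M,K_v,K_p\succ0$ the assumption holds for all small enough $K_i\succ0$. The equilibria of \eqref{eq:nom} form the compact set
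\[
\A:=\{(e,0,0):\ -K_ie\in f_c\Cc\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there exist $c,\mu>0$, depending only on $M,K_v,K_p,K_i$ and $\Cc$, with the following properties. Let $f_c>0$ and $\rho_f,\rho_v\ge0$, let $z$ be any solution to \eqref{eq:pert}, and put
\[
r_0:=|z(0)|_\A,\qquad \rho:=\rho_f+\rho_v+\sqrt{f_c\rho_v}.
\]
\begin{enumerate}
\item For all $t\ge0$,
\begin{equation}\label{eq:conv}
|z(t)|_\A\le c\Big(r_0\exp(-\mu t)+\min\Big\{r_0,\frac{f_c}{\sqrt{1+t}}\Big\}+\rho+\sqrt{f_c\rho}\Big).
\end{equation}
\item If $\Cc$ is a polytope, then for all $t\ge0$,
\begin{equation}\label{eq:poly}
|z(t)|_\A\le c\Big(r_0\exp(-\mu t)+\min\Big\{r_0,\frac{f_c}{1+t}\Big\}+\rho\Big).
\end{equation}
\end{enumerate}
\end{theorem}

For $\rho=0$, \eqref{eq:conv} shows that $\A$ is globally $\mathcal{KL}$ asymptotically stable. For a compact attractor of a well-posed inclusion this property is robust to state-dependent perturbations \cite[Thm.~7.21]{GST}, a step also used in \cite{BDTZ}. Hence the main theorem of \cite{BDTZ} holds for every $n$ and $\Cc$ under Assumption~\ref{ass}. The next result shows that the last two terms of \eqref{eq:poly} are of the right size.

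\begin{proposition}\label{prop:low}
Let Assumption~\ref{ass} hold and let $\Cc$ have nonempty interior. There is $c'>0$ such that, for every $f_c>0$:
\begin{enumerate}
\item for all $r>0$ and $t\ge0$, some solution to \eqref{eq:nom} has $|z(0)|_\A\le r$ and $|z(t)|_\A\ge c'\min\{r,f_c/(1+t)\}$;
\item for all $\rho_f,\rho_v\ge0$, some solution to \eqref{eq:pert} has $\limsup_{t\to\infty}|z(t)|_\A\ge c'\rho$.
\end{enumerate}
\end{proposition}

The exponent of $t$ in \eqref{eq:conv} cannot be improved either, as isotropic friction shows.

\begin{theorem}\label{thm:iso}
Let $n=2$, $\Cc=\ball$, $f_c>0$ and $(M,K_v,K_p,K_i)=(mI,k_vI,k_pI,k_iI)$, with positive scalars such that $k_vk_p>mk_i$. For each $\theta>0$ there is $\delta>0$ such that every solution to \eqref{eq:nom} with
\begin{equation}\label{eq:ic}
0<|z(0)|_\A\le\delta,\qquad |e(0)\times s(0)|\ge\theta\,|z(0)|_\A
\end{equation}
satisfies
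\begin{equation}\label{eq:lim}
\lim_{t\to\infty}\sqrt t\,|s(t)|=\frac{f_c}{\sqrt{2k_pk_i}},\qquad
\lim_{t\to\infty}\frac1{\log t}\int_0^t|v(\tau)|\,d\tau=\frac{f_c}{2k_p}.
\end{equation}
\end{theorem}

For $\theta<f_c/k_i$ the set \eqref{eq:ic} has nonempty interior: take $v=0$, $\theta<|e|<f_c/k_i$ and a small $s\ne0$ orthogonal to $e$. These planar solutions also solve the isotropic system in every dimension $n\ge2$.

We finally apply \eqref{eq:poly} to the two perturbations discussed in \cite{BDTZ}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and let $\Cc$ be a polytope.
\begin{enumerate}
\item If the friction term in \eqref{eq:nom} is replaced by any force within distance $\Delta$ of $f_c\SGN_\Cc(v)$, then all solutions satisfy $\limsup_{t\to\infty}|z(t)|_\A\le c\Delta$, with $c$ independent of $f_c$.
\item If $\Cc=[-1,1]$ and $\SGN_\Cc(v)$ is replaced by its inflation $\SGN_\Cc(v+\rho_v\ball)+\rho_v\ball$, then \eqref{eq:poly} holds with $\rho=(1+f_c)\rho_v+\sqrt{f_c\rho_v}$. No ISS gain for this system is $o(\sqrt{\rho_v})$ as $\rho_v\to0$.
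\end{enumerate}
\end{corollary}

\begin{pf}
Use \eqref{eq:poly} with the radii $(\Delta,0)$ and $(f_c\rho_v,\rho_v)$, respectively. The last assertion follows from the periodic solution \eqref{eq:creep} below.
\end{pf}

For a mass on a line with static friction $f_s\ge f_c$ and a Stribeck curve with magnitude in $[f_c,f_s]$, item 1) bounds the hunting amplitude by $c(f_s-f_c)$, however steep the curve is.

\section{Illustration by explicit solutions}\label{sec:ex}

First, we construct the sticking and creeping solutions behind the lower bounds.

\begin{pf}[Proof of Proposition~\ref{prop:low}]
Take $g^*$ and $\varrho>0$ with $g^*+\varrho\ball\subset\Cc$, and a unit vector $w$. Put $e^*:=-f_cK_i^{-1}g^*$ and
$\ell:=\varrho f_c/(\|M\|+\|K_v\|+\|K_p\|+\|K_i\|)$. When $|e-e^*|$, $|s|$, $|v|$ and $|\dot v|$ are at most $\ell$, the vector
$f:=-(M\dot v+K_ie+K_ps+K_vv)/f_c$ belongs to $\Cc$. Moreover, every $f\in\Cc$ is admissible in \eqref{eq:pert} when $|v|\le\rho_v$.

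For item 1), let $\alpha:=\min\{r,\ell/(1+t)\}$. Then $z(\tau)=(e^*+\tau\alpha w,\alpha w,0)$ solves \eqref{eq:nom} on $[0,t]$, and $|z(0)|_\A=\alpha\le|z(t)|_\A$.

For item 2), the points $(e^*-\rho_fK_i^{-1}K_pw,\rho_fw,0)$ and $(e^*-\rho_vK_i^{-1}K_vw,0,\rho_vw)$ are constant solutions to \eqref{eq:pert}, with $d_1=-s$, $d_2=-v$, $d_3=0$ and $f=g^*$. Their distances from $\A$ are at least $\rho_f$ and $\rho_v$. If $0<\rho_v\le\ell$, then
\begin{equation}\label{eq:creep}
e(t)=e^*+\ell\sin\big(t\sqrt{\rho_v/\ell}\,\big)w,\qquad s=\dot e,\qquad v=\ddot e
\end{equation}
is a solution with $d_1=d_2=d_3=0$, in which $s$ has amplitude $\sqrt{\ell\rho_v}$. Otherwise $\sqrt{\ell\rho_v}\le\rho_v$. Since $\ell$ is proportional to $f_c$, one of these solutions proves item 2).
\end{pf}

Second, we show that for $n\ge2$ Assumption~\ref{ass} cannot be replaced by stability of the frictionless loop, even for positive definite matrices. Take
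\[
K_v=K_p=I,\qquad M=\begin{bmatrix}2&1.8\\1.8&2\end{bmatrix},\qquad K_i=\begin{bmatrix}2&-1.8\\-1.8&2\end{bmatrix},\qquad \Cc=\{0\}\times[-1,1].
\]
Without friction the system decouples along $(1,\pm1)$, with the Hurwitz polynomials $3.8\zeta^3+\zeta^2+\zeta+0.2$ and $0.2\zeta^3+\zeta^2+\zeta+3.8$. With friction, the second joint can remain at $e_2=s_2=v_2=0$ as long as $1.8|\dot v_1-e_1|\le f_c$, hence throughout a fixed neighborhood of the origin. The first joint is then governed by $2\zeta^3+\zeta^2+\zeta+2=(\zeta+1)(2\zeta^2-\zeta+2)$, which has roots with positive real part. So $\A$ is unstable.

Third, we give a picture that motivates the proofs, although they do not rely on it. Near $\A$ the integral force $-K_ie$ moves in $f_c\Cc$ like a slow, inelastic billiard ball with velocity $-K_is$. In a polytope the ball cannot keep turning without losing a fixed fraction of its speed, which suggests $\frac{d}{dt}|s|\approx-|s|^2$. In a disk it can follow the boundary with much smaller losses, and $\frac{d}{dt}|s|\approx-|s|^3$.

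\section{Proof of Thm.~\ref{thm:main}: convex friction sets}\label{sec:convex}

\subsection{Coordinate change and differentiable Lyapunov function}\label{sec:norm}

Let $R:=(K_i/\lambda)^{1/2}$ and $\alpha:=1/(f_c\|R^{-1}\|)$. Use the time $\lambda t$ and the state $(\alpha\lambda Re,\alpha Rs,\alpha Rv/\lambda)$, and multiply the force balance by $\alpha R^{-1}$. We obtain a system of the form \eqref{eq:pert} in which $(M,K_v,K_p,K_i,f_c,\Cc)$ is replaced by
\[
\big(\lambda^2R^{-1}MR^{-1},\ \lambda R^{-1}K_vR^{-1},\ R^{-1}K_pR^{-1},\ I,\ 1,\ R^{-1}\Cc/\|R^{-1}\|\big).
\]
The new state is the image of $z/f_c$ under an invertible matrix that does not depend on $f_c$, and the new radii can be taken as fixed multiples of $\rho_f/f_c$ and $\rho_v/f_c$. It therefore suffices to prove Theorem~\ref{thm:main} when
\begin{equation}\label{eq:normal}
f_c=1,\qquad K_i=I,\qquad K:=K_p-I\succ0,\qquad D:=K_v-M\succ0,
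\end{equation}
which we assume from now on. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the matrices and on $\Cc$, and may change from line to line.

In terms of $\chi:=-e-Ks-Mv$, the dynamics \eqref{eq:pert} becomes
\begin{equation}\label{eq:chi}
\begin{aligned}
\dot s&=v+d_2,\\
M\dot v&=\chi-f-s-Dv+d_3,\\
\dot\chi&=f-\chi+(D-K)v-d_1-Kd_2-d_3,
\end{aligned}
\end{equation}
and $\A=\{s=v=0,\ \chi\in\Cc\}$. With $S:=K+D$, define $a\ge0$ and $V$ by
\begin{equation}\label{eq:V}
a^2:=|v|_M^2+\min_{g\in\Cc}|\chi-g|^2_{S^{-1}},\qquad V:=|s|^2+a^2 .
\end{equation}
We write $a(t)$ and $V(t)$ for their values along a solution. The next two lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:V}
The function $V$ is convex and continuously differentiable, and there are $c_0,\mu>0$ and $C_0,c_1\ge1$ such that:
\begin{enumerate}
\item $C_0^{-1}|z|_\A^2\le V\le C_0|z|_\A^2$ for all $z$;
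\item every solution to \eqref{eq:pert} satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-c_0a^2+C_0\big(\rho_f^2+\rho_v^2+(1+|s|)\rho_v\big);
\end{equation}
\item every solution to \eqref{eq:pert} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:lin}
|z(t)|\le c_1\big(r_0\exp(-2\mu t)+1+\rho\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{remark}
The function $V$ comes from the multiplier technique of Zames and Falb \cite{ZF}. One filters the friction force by $\dot g=f-g$, writes a quadratic storage function for the extended system, and minimizes it over the filter state $g\in\Cc$. A minimum over friction values also appears in the function of \cite{BDTZ}. There it is taken over $\SGN_\Cc(v)$, which causes the discontinuity.
\end{remark}

Call a solution \emph{confined} if $\rho\le1$ and $|z(t)|\le Z:=3c_1$ for all $t\ge0$. Only such solutions need to be studied.

\begin{lemma}\label{lem:glue}
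Let $\beta\in\{\frac12,1\}$ and fix the radii. If every confined solution satisfies
\begin{equation}\label{eq:conf}
|z(t)|_\A\le C\big(\min\{r_0,t^{-\beta}\}+\rho^\beta\big),\qquad t>0,
\end{equation}
then every solution satisfies, with a new constant that does not depend on the radii,
\[
|z(t)|_\A\le C\big(r_0\exp(-\mu t)+\min\{r_0,(1+t)^{-\beta}\}+\rho+\rho^\beta\big),\qquad t\ge0.
\]
\end{lemma}

\subsection{Proof of item 1) of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:glue} it is enough to prove \eqref{eq:conf} with $\beta=\frac12$. Along a confined solution, $e$, $s$ and $a$ are bounded by a constant. Hence $\dot V\le-c_0a^2+C\rho^2$ and
\[
\tfrac{d}{dt}\ip es=V-a^2+\ip{e}{v+d_2}+\ip{d_1}{s}\ge V-C(a+\rho).
\]
Let $W:=(1-\epsilon\ip es)V$ with $0<\epsilon\le1/(2Z^2)$, so that $V/2\le W\le3V/2$. By Young's inequality,
\[
\dot W\le-\tfrac{c_0}2a^2+C\rho^2-\epsilon V^2+\epsilon CV(a+\rho)
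\le-\big(\tfrac{c_0}2-\epsilon C\big)a^2-\tfrac\epsilon2V^2+C\rho^2 .
\]
Fixing $\epsilon$ small enough gives $\dot W\le-k_1(W^2-k_2^2\rho^2)$ with constants $k_1,k_2>0$. The function $k_2\rho+W(0)/(1+k_1W(0)t)$ satisfies the opposite differential inequality. By comparison,
\[
W(t)\le\min\{W(0),1/(k_1t)\}+k_2\rho ,
\]
and \eqref{eq:conf} follows from item 1) of Lemma~\ref{lem:V}.\hfill$\square$

\subsection{Proofs of Lemmas~\ref{lem:V} and \ref{lem:glue}}\label{sec:lemmas}

\begin{pf}[Proof of Lemma~\ref{lem:V}]
The map $z\mapsto(s,v,\chi)$ is linear and invertible. Thus $V$ is the squared distance from the convex set $\A$ in a norm that comes from a scalar product. This gives convexity, continuous differentiability and item 1).

\emph{Item 2).} Let $g$ be the minimizer in \eqref{eq:V} and $u:=S^{-1}(\chi-g)$. Then $a^2=|v|_M^2+|u|_S^2$, the gradient of the minimum with respect to $\chi$ is $2u$, and optimality of $g$ gives $\ip{u}{g-f}\ge0$ because $f\in\Cc$. Substituting $\chi-f=Su+g-f$ in \eqref{eq:chi} and using $S+D-K=2D$, we get
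\begin{align*}
\tfrac12\dot V={}&-|v-u|_D^2-|u|_K^2-\ip{v}{f-g}-\ip{u}{g-f}\\
&+\ip{s}{d_2}+\ip{v}{d_3}-\ip{u}{d_1+Kd_2+d_3}.
\end{align*}
If $f\in\SGN_\Cc(v+\eta)$ with $|\eta|\le\rho_v$, then $\ip{v}{f-g}\ge-\ip{\eta}{f-g}\ge-2\rho_v$, and the resulting inequality extends to convex combinations of such $f$. The form $|v-u|_D^2+|u|_K^2$ is positive definite in $(v,u)$, so Young's inequality yields \eqref{eq:Vdot}.

\emph{Item 3).} Apply item 2) to the frictionless linear system, that is, with $\Cc=\{0\}$ and zero radii. Then $V$ is a positive definite quadratic form and $\dot V\le-c_0a^2$. If $a\equiv0$, then $v\equiv\chi\equiv0$, and $s\equiv0$ by \eqref{eq:chi}. By LaSalle's principle the linear system is asymptotically, hence exponentially, stable. Now \eqref{eq:pert} is this system driven by an input bounded by $C(1+\rho)$, and $|z(0)|\le r_0+1$. This proves \eqref{eq:lin}.
\end{pf}

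\begin{pf}[Proof of Lemma~\ref{lem:glue}]
Note that $|z|_\A\le|z|+1$. If $\rho>1$, the conclusion follows from \eqref{eq:lin}, so let $\rho\le1$. If $r_0\le1$, the solution is confined by \eqref{eq:lin}, and $\min\{r_0,t^{-\beta}\}\le2\min\{r_0,(1+t)^{-\beta}\}$. If $r_0>1$, put $t_0:=(\log r_0)/(2\mu)$. For $t\le2t_0+2$ we have $r_0\exp(-\mu t)\ge\exp(-2\mu)$, and \eqref{eq:lin} gives $|z(t)|_\A\le Cr_0\exp(-\mu t)$. For larger $t$, apply \eqref{eq:conf} to the confined solution $z(t_0+\cdot)$, and use $t-t_0\ge(1+t)/2$ and $(1+t)^{-\beta}\le r_0$.
\end{pf}

\section{Proof of Thm.~\ref{thm:main}: polytopic friction sets}\label{sec:poly}

In this section
\[
\Cc=\{g:\ \ip{\nu_j}{g}\le b_j,\ j=1,\dots,N\},\qquad |\nu_j|=1,
\]
possibly with empty interior. Inequality \eqref{eq:Vdot} alone would allow a force disturbance to raise $V$ at a rate of order $\rho^2$ for a long time. We show that the total increase is only of order $\rho^2$, and that above this level $V$ loses a fixed fraction of its value in a time of order $V^{-1/2}$.

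\subsection{Intervals where the Lyapunov function is nearly constant}

We need two claims, whose proofs are in Appendices~\ref{app:geo} and \ref{app:contact}. The first one is purely geometric. Its item 1) is a continuous-time form of the perceptron boundedness theorem \cite{BL}, and we prove both items with a convex function of the type introduced by Graf in scattering theory \cite{Graf}.

\begin{claim}\label{cl:geo}
For each finite set $\Nn\subset\real^n$ of unit vectors there is $\kappa>0$ such that, for all $\delta>0$ and all absolutely continuous $y:[t_1,t_2]\to\real^n$:
\begin{enumerate}
\item if $\dot y\in\cone\{\nu\in\Nn:\ip\nu y\le\delta\}$, then $|y(t_2)|^2\le|y(t_1)|^2+\kappa^2\delta^2$;
\item if $\dot y\in\spn\{\nu\in\Nn:|\ip\nu y|\le\delta\}$, then there is a fixed subspace $E$ such that $\dot y\in E$ and $|\Pi_Ey|\le\kappa\delta$ on $[t_1,t_2]$.
\end{enumerate}
\end{claim}

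The second one says that, while $a$ is small, the system moves only along normals that are nearly orthogonal to $s$.

\begin{claim}\label{cl:contact}
There are $\delta_0,\bar\kappa>0$ with the following property. Let $0<\delta\le\delta_0$, $\rho_v=0$ and $\rho_f\le\delta$. If a solution satisfies $a\le\delta$ on $[t-2,t+2]\subset[0,\infty)$, then
\[
v(t)\in\spn\{\nu_j:\ |\ip{\nu_j}{s(t)}|\le\bar\kappa\delta\}.
\]
\end{claim}

In the rest of this subsection $\rho_v=0$, so that $\rho=\rho_f$ and $\dot s=v$. For a subspace $E$ let $U_E:=|\Pi_Es|^2+a^2$. On an interval where $v\in E$ the difference $V-U_E$ is constant, so
\begin{equation}\label{eq:Udot}
\dot U_E=\dot V\le-c_0a^2+C_0\rho^2 .
\end{equation}
If $v\in E$ and $|\Pi_Es|\le2r$ on $[t-1,t]$, then $\frac{d}{dt}a^2=\dot U_E-2\ip{\Pi_Es}{v}\le C_0\rho^2+Cra$ there. Integrating from $\tau$ to $t$ and averaging over $\tau\in[t-1,t]$ gives
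\begin{equation}\label{eq:point}
a(t)^2\le\int_{t-1}^ta^2+C_0\rho^2+Cr\Big(\int_{t-1}^ta^2\Big)^{1/2}.
\end{equation}
Neither \eqref{eq:Udot} nor \eqref{eq:point} uses that $\Cc$ is a polytope.

\begin{lemma}\label{lem:flat}
There is $\epsilon\in(0,\frac1{16}]$ with the following property. Consider a confined solution with $\rho_v=0$, a subspace $E$, a number $r>0$ with $\rho^2\le\epsilon r^2$, and times $t_2\ge t_1+6$ such that
\[
v\in E\quad\text{and}\quad|U_E-r^2|\le\epsilon r^2\quad\text{on }[t_1,t_2].
\]
Then there is a unit vector $w\in E$ such that $\ip wv=0$ and $\ip ws\ge r/2$ on $[t_1+3,t_2-2]$.
\end{lemma}

\begin{pf}
For $t\in[t_1+1,t_2]$, \eqref{eq:Udot} gives $\int_{t-1}^ta^2\le C\epsilon r^2$. By \eqref{eq:point}, $a\le\delta$ on $[t_1+1,t_2]$ and $\rho\le\delta$, where $\delta:=C\epsilon^{1/4}r$. Since the solution is confined and $U_E\le V$, we have $r\le C$. Thus $\delta\le\delta_0$ if $\epsilon$ is small.

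Claim~\ref{cl:contact} now applies at each point of $\mathcal I:=[t_1+3,t_2-2]$. Item 2) of Claim~\ref{cl:geo} with $y=s$, and continuity of $v$, give a subspace $E_1$ such that $v\in E_1$ and $|\Pi_{E_1}s|\le C\delta$ on $\mathcal I$. Put $E':=E\cap E_1$. The vector $\bar w:=\Pi_Es-\Pi_{E'}s$ is the projection of $s$ onto the orthogonal complement of $E'$ in $E$. Because $\dot s=v\in E'$, it is constant on $\mathcal I$ and orthogonal to $v$. Moreover, for small $\epsilon$,
\[
\ip{\bar w}{s}=|\bar w|^2=U_E-a^2-|\Pi_{E'}s|^2\ge(1-\epsilon-C\sqrt\epsilon)r^2\ge r^2/4 .
\]
Take $w:=\bar w/|\bar w|$.
\end{pf}

This $\epsilon$ is fixed for the rest of the section.

\begin{lemma}\label{lem:mono}
There is $B\ge1$ such that every confined solution with $\rho_v=0$ satisfies
\begin{equation}\label{eq:mono}
V(t_2)\le V(t_1)+B\rho^2\qquad\text{for all }t_2\ge t_1\ge0 .
\end{equation}
\end{lemma}

\begin{pf}
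For $\rho=0$ this follows from \eqref{eq:Udot}, so let $\rho>0$. Define $B_{-1}:=0$ and $B_k:=(B_{k-1}+6C_0)/\epsilon$. We show by induction on $k$ that \eqref{eq:mono} holds with constant $B_k$ whenever $v$ remains in a subspace $E$ of dimension $k$ on $[t_1,t_2]$. The case $k=n$ is the lemma.

Suppose that this fails for $k$, and put $r^2:=U_E(t_2)$ and $q:=B_{k-1}+6C_0$. Then $r^2>U_E(t_1)+B_k\rho^2$, so that $\rho^2\le q\rho^2\le\epsilon r^2$ and $U_E(t_1)<r^2-q\rho^2$. By continuity there is $[t_1',t_2']\subset[t_1,t_2]$ on which $U_E$ goes from $r^2-q\rho^2$ to $r^2$ and stays between these values. By \eqref{eq:Udot}, $t_2'-t_1'\ge q/C_0\ge6$. Lemma~\ref{lem:flat} gives a unit vector $w\in E$, which is already a contradiction if $k=0$. If $k\ge1$, then on $[t_1'+3,t_2'-2]$ the velocity lies in $E\cap w^\perp$, which has dimension $k-1$. Use the induction hypothesis on this interval and \eqref{eq:Udot} on the remaining five time units. The increase $q\rho^2$ of $V$ over $[t_1',t_2']$ is then at most $(B_{k-1}+5C_0)\rho^2$, a contradiction.
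\end{pf}

\subsection{Proof of item 2) of Theorem~\ref{thm:main}}

\emph{Case (i): $\rho_v=0$.} By Lemma~\ref{lem:glue} it suffices to prove \eqref{eq:conf} with $\beta=1$. We may assume $\rho>0$, because a solution for $\rho_f=0$ is a solution for every $\rho_f>0$. Let $\bar r:=\max_{|z|\le Z}\sqrt V$ and $\Theta:=8Z+6\bar r$. We first show that, along a confined solution,
\begin{equation}\label{eq:drop}
r^2:=V(t)\ge2B\rho^2/\epsilon\quad\Longrightarrow\quad V(t+\Theta/r)\le(1-\epsilon/2)r^2 .
\end{equation}
If the conclusion fails, then \eqref{eq:mono}, applied on $[t,\tau]$ and on $[\tau,t+\Theta/r]$, gives $|V(\tau)-r^2|\le\epsilon r^2$ for all $\tau\in[t,t+\Theta/r]$. This interval has length at least $6$, and $\rho\le\sqrt\epsilon\,r\le r/4$. Lemma~\ref{lem:flat} with $E=\real^n$ gives a unit vector $w$ such that $\ip{w}{\dot e}\ge r/2-\rho\ge r/4$ on an interval of length $\Theta/r-5>8Z/r$. This contradicts $|e|\le Z$ and proves \eqref{eq:drop}.

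Let $t_0:=0$ and $\varrho_k:=\sqrt{V(t_k)}$, and put $t_{k+1}:=t_k+\Theta/\varrho_k$ as long as $\varrho_k^2\ge2B\rho^2/\epsilon$. By \eqref{eq:drop}, $\varrho_{k+1}\le\vartheta\varrho_k$ with $\vartheta:=\sqrt{1-\epsilon/2}$. Hence the construction stops at some index $k^*$, and for $k<k^*$
\[
t_{k+1}=\sum_{i=0}^k\frac{\Theta}{\varrho_i}\le\frac{\Theta}{(1-\vartheta)\varrho_k}.
\]
For $t\in[t_k,t_{k+1}]$ we thus have $\varrho_k\le\min\{\varrho_0,C/t\}$, and $V(t)\le\varrho_k^2+B\rho^2$ by \eqref{eq:mono}. For $t\ge t_{k^*}$, \eqref{eq:mono} gives $V(t)\le C\rho^2$. Together these prove \eqref{eq:conf}.

\emph{Case (ii): $\rho_v>0$.} We first remove the velocity error from the friction law. The argument is in the spirit of the Lipschitz estimate for the Skorokhod problem in \cite{DI}; see \cite{STG} for a related bound on polyhedral subgradient flows. Given a solution to \eqref{eq:pert}, let $h:=M\dot v+f$, which is measurable and locally bounded, and let $v'$ solve
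\[
M\dot v'=h-f',\qquad f'\in\SGN_\Cc(v'),\qquad v'(0)=v(0).
\]
In the variable $M^{1/2}v'$ this is the subgradient flow of a finite convex function with locally square integrable forcing, so it has a locally absolutely continuous solution on $[0,\infty)$ \cite[Ch.~III]{Brezis}.

Each value of $\SGN_\Cc$ is a face of $\Cc$. Hence $f-f'$ is a convex combination of differences $g-g'$ of vertices such that $g'\in\SGN_\Cc(v')$ and $g\in\SGN_\Cc(v+\eta)$ for some $|\eta|\le\rho_v$. By \eqref{eq:sgn}, each of them satisfies $\ip{g-g'}{v+\eta-v'}\ge0$, and so $\ip{g-g'}{v'-v}\le2\rho_v$. Let $\Nn$ consist of the normalized vectors $M^{-1/2}(g-g')$, for all pairs of distinct vertices. The function $y:=M^{1/2}(v'-v)$ has $y(0)=0$ and $\dot y=M^{-1/2}(f-f')$, so item 1) of Claim~\ref{cl:geo} applies with $\delta=C\rho_v$. We conclude that
\[
|v'(t)-v(t)|\le C\rho_v\qquad\text{for all }t\ge0 .
\]

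Let $T:=1+\rho_v^{-1/2}$, so that $\rho_f+\rho_vT=\rho$ and $1/T\le\rho$. For $t_1\ge0$ put $s'(t):=s(t_1)+\int_{t_1}^tv'$. On $[t_1,t_1+T]$ the function $(e,s',v')$ is within $C\rho_vT$ of $z$, and it solves \eqref{eq:pert} with friction $f'$ and radii $(C\rho,0)$. Extend it beyond $t_1+T$ by a solution to \eqref{eq:nom}. Case (i) gives, with $r_1:=|z(t_1)|_\A$,
\[
|z(t)|_\A\le C\Big(r_1\exp(-\mu(t-t_1))+\min\Big\{r_1,\frac1{1+t-t_1}\Big\}+\rho\Big),\qquad t\in[t_1,t_1+T].
\]
For $t\le T$, take $t_1=0$ to obtain \eqref{eq:poly}. For $t>T$, take $t_1=t-T$. Then $r_1\le C(r_0\exp(-\mu t_1)+1+\rho)$ by \eqref{eq:lin}, while $\exp(-\mu T)$ and $1/(1+T)$ are at most $C/T\le C\rho$. Therefore $|z(t)|_\A\le C(r_0\exp(-\mu t)+\rho)$, which completes the proof.\hfill$\square$

\section{Proof of Thm.~\ref{thm:iso}: isotropic friction}\label{sec:iso}

Assumption~\ref{ass} holds for any $\lambda\in(k_i/k_p,k_v/m)$. The change of coordinates in Section~\ref{sec:norm} preserves the disk and the scalar form of the matrices. It multiplies $t$ by $\lambda$, $s$ by $k_i/(\lambda f_c)$ and $k_p$ by $\lambda/k_i$. So it suffices to prove \eqref{eq:lim} for $k_i=f_c=1$, under \eqref{eq:normal}. The dynamics then gives
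\begin{equation}\label{eq:disk}
m\dot v+k_vv+k_ps+e+f=0,\qquad v=|v|f,\qquad\ip fv=|v| .
\end{equation}
Put $r(t):=\sqrt{V(t)}$ and $L:=e\times s$. By Lemma~\ref{lem:V} and Theorem~\ref{thm:main}, $r$ is nonincreasing and tends to zero, and
\begin{equation}\label{eq:basic}
|s|\le r,\qquad |e|\le1+Cr,\qquad\int_t^\infty|v|^2\le Cr(t)^2 .
\end{equation}
We take $\delta$ so small that $r\le1$ and $|e|\le2$ at all times, whence $|L|\le2r$. After renaming and decreasing $\theta$, \eqref{eq:ic} gives $|L(0)|\ge\theta r(0)>0$ with $\theta\le\frac12$. The next two lemmas show that $L$ varies slowly and that $r$ relaxes towards $|L|$.

\begin{lemma}\label{lem:id}
For all $t'\ge t\ge0$,
\begin{gather}
\int_t^{t'}(1-|e|)|v|\le Cr(t)^2,\qquad\Big|\int_t^{t'}\big(|v|-|s|^2\big)\Big|\le Cr(t),\label{eq:len}\\
\dot L=-k_p|v|L+\xi,\quad\text{where}\quad\int_t^\infty|\xi|\le Cr(t)^{3/2}.\label{eq:L}
\end{gather}
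\end{lemma}

\begin{pf}
The scalar product of \eqref{eq:disk} with $v$ is
\[
|v|+\ip ev=-k_v|v|^2-\tfrac12\tfrac{d}{dt}\big(m|v|^2+k_p|s|^2\big).
\]
By \eqref{eq:basic}, the integral of the left side over $[t,t']$ is $O(r(t)^2)$. The two bounds in \eqref{eq:len} follow from $\ip ev\ge-|e||v|$ and from $\ip ev=\frac{d}{dt}\ip es-|s|^2$.

Next, $\ip{f}{\dot v}=\frac{d}{dt}|v|$ almost everywhere, since both sides vanish almost everywhere on $\{v=0\}$. The scalar product of \eqref{eq:disk} with $\dot v$ is therefore
\[
m|\dot v|^2+\tfrac{d}{dt}\Big(|v|+\ip{e+k_ps}{v}+\tfrac{k_v}2|v|^2-\tfrac12|s|^2\Big)=k_p|v|^2 .
\]
The bracket is $O(r)$, so $\int_t^\infty|\dot v|^2\le Cr(t)$. Finally, \eqref{eq:disk} yields
\[
\dot L=e\times v=-k_p\,s\times v-m\,\dot v\times v,\qquad s\times v=|v|\,s\times f=|v|\big(L-s\times(m\dot v+k_vv)\big).
\]
Thus $|\xi|\le C(|v||\dot v|+|v|^2)$, and \eqref{eq:L} follows from the Cauchy--Schwarz inequality.
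\end{pf}

\begin{lemma}\label{lem:relax}
For each $\epsilon\in(0,\frac12)$ there are $\Lambda,r_\epsilon>0$, independent of the solution, such that if $0<r(t)\le r_\epsilon$ and $t^+:=t+\Lambda/r(t)$, then
\[
|L(\tau)-L(t)|\le\epsilon r(t)\ \text{ for all }\tau\in[t,t^+],\qquad r(t^+)\le|L(t)|+\epsilon r(t).
\]
\end{lemma}

\begin{pf}
It suffices to obtain the two bounds with $C\epsilon$ in place of $\epsilon$. Write $r$ for $r(t)$, and let $Q:=\lceil\epsilon^{-4}\rceil$ and $\Lambda:=4Q/\epsilon^2$. By \eqref{eq:len}, $\int_t^{t^+}|v|\le(\Lambda+C)r$. By \eqref{eq:L}, $L$ varies on $[t,t^+]$ by at most $2k_p(\Lambda+C)r^2+Cr^{3/2}$. This is at most $\epsilon r$ if $r_\epsilon\le\epsilon$ is small enough.

Split $[t,t^+]$ into $Q$ intervals of length $4/(\epsilon^2r)$. On one of them $V$ drops by at most $\epsilon^4r^2$. Remove its first quarter, which is longer than one time unit, and call the rest $\mathcal I$. By \eqref{eq:Udot} and \eqref{eq:point} with $E=\real^2$, we have $a\le C\epsilon r$ on $\mathcal I$. Since $r(t^+)\le|s(\tau)|+a(\tau)$ for every $\tau\in\mathcal I$, it remains to find $\tau\in\mathcal I$ with
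\begin{equation}\label{eq:goal}
|s(\tau)|\le|L(\tau)|+C\epsilon r .
\end{equation}
Let $\mathcal I'$ be the middle third of $\mathcal I$, which has length $1/(\epsilon^2r)$.

\emph{Case (i): $|e|\le1-\epsilon$ on $\mathcal I'$.} By \eqref{eq:len}, $\int_{\mathcal I'}|v|\le Cr^2/\epsilon\le Cr$, and then $\int_{\mathcal I'}|s|^2\le Cr$. So $|s(\tau)|\le C\epsilon r$ for some $\tau\in\mathcal I'$.

\emph{Case (ii): $|e(\tau_0)|>1-\epsilon$ for some $\tau_0\in\mathcal I'$.} The function $|e(\tau)|-\epsilon r|\tau-\tau_0|$ is at most $2-1/\epsilon<0$ at the endpoints of $\mathcal I$. It therefore attains its maximum over $\mathcal I$ at an interior point $\tau$. At this point $|e|>1-\epsilon$, and the derivative $\ip es/|e|$ of $|e|$ has modulus at most $\epsilon r$. Hence
\[
|s|\le\frac{|\ip es|+|L|}{|e|}\le\epsilon r+(1+2\epsilon)|L|\le|L|+5\epsilon r ,
\]
which is \eqref{eq:goal}.
\end{pf}

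\begin{pf}[Proof of Theorem~\ref{thm:iso}]
Apply Lemma~\ref{lem:relax} with $\epsilon=\theta/4$, and take $\delta$ so small that $r(0)\le r_\epsilon$. Suppose that $|L(t)|\ge\theta r(t)>0$ at some time $t$. On $[t,t^+]$ we then have $|L|\ge\frac34|L(t)|>0$, and hence $|L|\ge\frac34\theta r$. Also $r(t^+)\le\frac54|L(t)|\le\frac53|L(t^+)|$, so that $|L(t^+)|\ge\theta r(t^+)>0$. Start from $t=0$ and iterate. Each step has length at least $\Lambda/r(0)$, so
\begin{equation}\label{eq:trap}
|L(t)|\ge\tfrac34\theta\,r(t)>0\qquad\text{for all }t\ge0 .
\end{equation}
After a reflection of the plane we may assume $L>0$.

Now let $\epsilon$ be arbitrarily small and $\epsilon':=4\epsilon/(3\theta)$. For all large $t$, Lemma~\ref{lem:relax} and \eqref{eq:trap} give $r(t^+)/L(t^+)\le(1+\epsilon')/(1-\epsilon')$. The map $t\mapsto t^+$ is continuous and tends to infinity, so $\limsup r/L\le1$. Since $L\le(1+Cr)|s|$ and $|s|\le r$, we conclude that
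\begin{equation}\label{eq:ratio}
r/L\to1,\qquad|s|/L\to1\qquad\text{as }t\to\infty .
\end{equation}

Let $Y(t):=L(t)+\int_t^\infty\xi$. By \eqref{eq:L} and \eqref{eq:ratio}, $\dot Y=-k_p|v|L\le0$, and $Y=L(1+O(L^{1/2}))>0$ for large $t$. For such $t$,
\[
\tfrac{d}{dt}\log Y+k_p|v|=\dot Y\Big(\frac1Y-\frac1L\Big)=O\big(|\dot Y|Y^{-1/2}\big),
\]
which is integrable because $Y$ is monotone and bounded. So $\log Y+k_p\int_0^t|v|$ has a finite limit. Put $G(t):=\int_0^t|s|^2$. By \eqref{eq:len} and Cauchy's criterion, $\int_0^t|v|-G(t)$ has a finite limit too. Using \eqref{eq:ratio}, we find that $\dot G\exp(2k_pG)$ converges to some $\ell\in(0,\infty)$. Integration gives $\exp(2k_pG(t))/t\to2k_p\ell$. Hence $t|s(t)|^2=t\dot G(t)\to1/(2k_p)$ and $G(t)/\log t\to1/(2k_p)$, which proves \eqref{eq:lim}.
\end{pf}

\section{Conclusions and future work}

Under Assumption~\ref{ass}, the stability theorem of \cite{BDTZ} extends to any number of degrees of freedom and any compact convex friction set, with decay rate $t^{-1/2}$. Isotropic friction attains this rate. For polytopes with nonempty interior, and in particular for the system of \cite{BDTZ}, the worst-case rate is $t^{-1}$ and the ISS gain is of order $\rho_f+\rho_v+\sqrt{f_c\rho_v}$. We have not optimized the constants, and we do not claim that the gain in \eqref{eq:conv} is optimal. The best gain for a given curved friction set, the exact range of stabilizing PID gains for $n\ge2$, and position-dependent inertia are left for future work.

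\appendices
\section{Proof of Claim~\ref{cl:geo}}\label{app:geo}

We may assume that $\Nn$ is nonempty. Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\Nn$, including $\{0\}$. Let $\sigma>0$ be the least value of $|\nu-\Pi_E\nu|$ over $E\in\mathcal E$ and $\nu\in\Nn\setminus E$. Define $\kappa_0:=0$, $\kappa_{k+1}:=\big(\kappa_k^2+(\kappa_k+2)^2/\sigma^2\big)^{1/2}$, $\kappa:=\kappa_n$, and
\[
\Phi_E(y):=|y-\Pi_Ey|^2+\kappa_{\dim E}^2\,\delta^2,\qquad\Phi(y):=\max_{E\in\mathcal E}\Phi_E(y).
\]
Then $|y|^2\le\Phi(y)\le|y|^2+\kappa^2\delta^2$.

Let $E$ be a maximizer at $y$, with $\dim E=k$, and put $\hat y:=y-\Pi_Ey$. Comparing $E$ with $\{0\}$ gives
\begin{equation}\label{eq:g1}
|\Pi_Ey|\le\kappa_k\delta .
\end{equation}
For $\nu\in\Nn\setminus E$, comparing $E$ with $E':=E+\real\nu$ gives
\[
(\kappa_{k+1}^2-\kappa_k^2)\delta^2\le|\Pi_{E'}y|^2-|\Pi_Ey|^2=\frac{\ip{\nu}{\hat y}^2}{|\nu-\Pi_E\nu|^2},
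\]
so that $|\ip{\nu}{\hat y}|\ge(\kappa_k+2)\delta$. Together with \eqref{eq:g1}, this shows that
\begin{equation}\label{eq:g2}
|\ip\nu y|\ge2\delta\quad\text{and}\quad\ip\nu y\,\ip{\nu}{\hat y}>0\qquad\text{for all }\nu\in\Nn\setminus E .
\end{equation}

\emph{Item 1).} If $\nu\in\Nn$ and $\ip\nu y\le\delta$, then $\ip{\nu}{\hat y}\le0$. Indeed, this product vanishes if $\nu\in E$, and it is negative by \eqref{eq:g2} otherwise. The function $\Phi\circ y$ is absolutely continuous. At almost every time, its derivative equals that of $\Phi_E\circ y$ for a maximizer $E$, because their difference is nonnegative and vanishes at that time. This derivative is $2\ip{\hat y}{\dot y}\le0$. So $\Phi\circ y$ is nonincreasing, and item 1) follows.

\emph{Item 2).} Fix a time and let $E$ be any maximizer at that time. By \eqref{eq:g2} and continuity, at nearby times every $\nu\in\Nn$ with $|\ip\nu y|\le\delta$ belongs to $E$. At those times $\dot y\in E$, and $\Phi_E\circ y$ is constant. By continuity, a subspace that is not a maximizer does not become one nearby. The set of maximizers is thus locally constant, hence constant on $[t_1,t_2]$. By \eqref{eq:g1}, any of its members has the required properties.\hfill$\square$

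\section{Proof of Claim~\ref{cl:contact}}\label{app:contact}

Shift time so that $t=0$, and let $s_0:=s(0)$. On $[-2,2]$, the quantities $v$, $d_1$, $d_3$ and the distance of $\chi$ from $\Cc$ are $O(\delta)$. Hence $s(\tau)=s_0+O(\delta)$ and, by the definition of $\chi$, $\chi(\tau)=\chi(0)-\tau s_0+O(\delta)$. Evaluating $\ip{\nu_j}{\chi(\tau)}\le b_j+O(\delta)$ at $\tau=\pm2$, we find a constant $C_1$ such that
\begin{equation}\label{eq:gap}
\gamma_j:=b_j-\ip{\nu_j}{\chi(0)}+C_1\delta\ge2|\ip{\nu_j}{s_0}|,\qquad j=1,\dots,N .
\end{equation}
By \eqref{eq:chi}, $h(\tau):=M\dot v(\tau)+f(\tau)=\chi(0)-(1+\tau)s_0+O(\delta)$. Therefore, for some constant $C_2$,
\begin{equation}\label{eq:hgap}
\big|b_j-\ip{\nu_j}{h(\tau)}-\gamma_j\big|\le\gamma_j/2+C_2\delta\qquad\text{for almost all }\tau\in[-1,0].
\end{equation}

\emph{Step 1: selection of a face.} There are $\sigma,C_3>0$ with the following property. If $J\subset\{1,\dots,N\}$ and $|b_j-\ip{\nu_j}{x}|\le\eta\le\sigma$ for all $j\in J$, then the equations $\ip{\nu_j}{g}=b_j$, $j\in J$, have a solution $g$ within $C_3\eta$ of $x$. Indeed, there are finitely many sets $J$. The residual of an inconsistent linear system is bounded away from zero, and for a consistent one we can use the pseudoinverse.

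Put $C_4:=C_3(C_2+\frac32)$ and choose $\Lambda>1$ so large that
\begin{equation}\label{eq:Lam}
\Lambda\ge4(C_2+C_4),\qquad\tfrac14\Lambda\|M\|^{-1/2}\ge C_4\|M^{-1}\|^{1/2}+1 .
\end{equation}
Let $\bar\kappa:=\Lambda^N$ and $\delta_0:=\sigma/\big((C_2+\frac32)\bar\kappa\big)$. One of the $N+1$ intervals $(\Lambda^k\delta,\Lambda^{k+1}\delta]$, $k=0,\dots,N$, contains none of the numbers $\gamma_j$. Call it $(\gamma,\Lambda\gamma]$, so that $\delta\le\gamma\le\bar\kappa\delta$, and let $J:=\{j:\gamma_j\le\gamma\}$. By \eqref{eq:hgap} and \eqref{eq:Lam}, for almost every $\tau\in[-1,0]$ there is a point $g_0$ with
\begin{equation}\label{eq:face}
|g_0-h(\tau)|\le C_4\gamma,\qquad\ip{\nu_j}{g_0}=b_j\ \ (j\in J),\qquad\ip{\nu_j}{g_0}\le b_j-\tfrac14\Lambda\gamma\ \ (j\notin J).
\end{equation}

\emph{Step 2: the velocity enters the normal cone of this face.} Let $\mathcal K:=\cone\{\nu_j:j\in J\}$. Write $v=v_{\mathcal K}+p$, where $v_{\mathcal K}$ is the projection of $v$ onto $\mathcal K$ in the norm $|\cdot|_M$. Then $\ip{\nu_j}{Mp}\le0$ for $j\in J$, $\ip{v}{Mp}=|p|_M^2$, and the gradient of $|p|_M^2$ with respect to $v$ is $2Mp$.

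Suppose that $p\ne0$ at a time where \eqref{eq:face} holds. The point $g_1:=g_0+\frac14\Lambda\gamma\,Mp/|Mp|$ then belongs to $\Cc$. Also $\ip{v_{\mathcal K}}{f-g_0}\le0$, because $f\in\Cc$ and the constraints in $J$ are active at $g_0$. Using $f\in\SGN_\Cc(v)$, we get
\[
\ip{p}{f-g_0}\ge\ip{v}{f-g_0}\ge\ip{v}{g_1-g_0}=\frac{\Lambda\gamma\,|p|_M^2}{4|Mp|}\ge\tfrac14\Lambda\gamma\|M\|^{-1/2}|p|_M .
\]
By \eqref{eq:face} and \eqref{eq:Lam},
\[
\tfrac12\tfrac{d}{d\tau}|p|_M^2=\ip{p}{h-g_0}-\ip{p}{f-g_0}\le-\gamma|p|_M .
\]
Thus on $[-1,0]$ the function $|p|_M$ decreases at rate at least $\delta$ whenever it is positive. Since $|p(-1)|_M\le|v(-1)|_M\le\delta$, we obtain $p(0)=0$, that is, $v(0)\in\mathcal K$. Finally, \eqref{eq:gap} gives $|\ip{\nu_j}{s_0}|\le\bar\kappa\delta$ for all $j\in J$, which proves the claim.\hfill$\square$

\end{document}
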